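# A Separator Theorem for Mapping Planar Network States using Connectivity Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

After a disaster, a network operator can ask a few nodes whether they are still connected to a supply, and must infer the states of the others. The answers depend on each other through the unobserved part of the network, which may be arbitrarily larger than the set of probes. We prove that in planar networks of bounded degree this dependence is essentially local. If nodes and links fail independently, with arbitrary probabilities, then any $m$ nodes can be split in advance into blocks of size $\exp(\mathrm{poly}(1/\varepsilon))$ whose connectivity states are independent up to $\varepsilon m$ in relative entropy. The block size does not depend on the size of the network, and the theorem extends to bounded-degree graphs excluding a fixed minor.

We use it to infer network states under geographically correlated failures, which are independent given an unknown seed. For fixed $\varepsilon$ and noise level, and any number $m$ of randomly placed probes, a polynomial-time algorithm classifies a random node with error at most $\varepsilon$ above that of the best possible rule with $(1-\varepsilon)m$ probes.

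## 1 Introduction

Infrastructure networks are monitored at few of their nodes, so their state after a disaster has to be inferred. Adhikari, Rangudu, Prakash and Vullikanti [1] studied this problem for geographically correlated failures [2], where nodes fail independently once the seed of the disaster is fixed. Their probes report individual failed nodes, and their algorithm approximately minimizes a description length. They asked for extensions to connectivity queries and to observation errors. Rodríguez et al. [16] later gave a greedy heuristic for connectivity queries, without an approximation guarantee.

Connectivity queries change the problem because their answers remain dependent after the seed is fixed. Consider a power grid with a million nodes and a thousand meters. Whether two meters lose power together is decided by the unobserved lines between them. Parts of the grid may be well connected, parts shattered, and parts close to a percolation threshold. Can one still efficiently infer nearly everything the meters reveal?

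A closely related topic is estimation on amenable graphs, where El Alaoui and Montanari [5] showed that local algorithms are asymptotically optimal at almost every fixed density of revealed nodes. Such arguments cut the graph into pieces and pay for every boundary node. Cutting an $n$-node grid with $m$ evenly spread probes into pieces with $L$ probes each takes about $\sqrt{nm/L}$ nodes. For this to be at most $\varepsilon m$, we need $L$ of order $n/(\varepsilon^2m)$. So this approach gives bounded pieces only when a constant fraction of the network is observed. We remove that restriction.

Our contributions are the following.

1. We prove a separator theorem for percolation (Theorem 3.1). In a bounded-degree graph excluding a fixed minor, with independent failures, the connectivity states of any $m$ nodes are within relative entropy $\varepsilon m$ of a product over blocks of bounded size. The bound is uniform in the failure probabilities and in the number of unobserved nodes. In planar graphs, only nodes that can fail need bounded degree. The statement is false without the excluded minor (Proposition 4.1).

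2. We give an approximation scheme, ProbeMap, for inferring states from noisy connectivity probes in these networks, under the failure model of [1] (Theorem 3.2). Its error is within $\varepsilon$ of the Bayes error for $(1-\varepsilon)m$ probes, for every $m$. It also yields a code for the answers whose expected length is within $\varepsilon$ per probe of the minimum over all codes.

The results are theoretical. The exponent of the running time is a large function of $\varepsilon$, and we report no experiments.

Section 2 formulates the problem. Section 3 states the separator theorem and derives the algorithm from it, and Section 4 proves the theorem. Sections 5 and 6 contain related work and conclusions.

## 2 Our Problem Formulation

The network is an undirected graph $G(V,E)$ with $n$ nodes, maximum degree at most $\Delta$, and no $K_h$ minor. We take $\Delta\ge3$ and $h\ge5$. Planar graphs have no $K_5$ minor. Logarithms are natural, and $H$ denotes entropy.

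**2.1 Failure Model** A seed $s$ is drawn from a known distribution $p$ on a given list $\mathcal S$. Given $s$, each node $v$ fails independently with a known probability $F(v\mid s)$. Let $\mathrm{comp}(v)$ be the component of $v$ among the working nodes, or the empty set if $v$ has failed. The *state* of $v$ is

$$X_v=f(\mathrm{comp}(v)),$$

where $f$ is any function on node sets taking $q$ values. For the algorithm, $f$ must be computable in polynomial time. For example, $f$ may record whether the component is empty, whether it contains a supply node, or whether its supply covers its demand.

Link failures are included by subdividing links. In a planar graph, a node that never fails can be replaced by a path of such nodes of degree at most 3. Thus planar networks with only link failures need no degree assumption.

**2.2 Probes** A probe at node $t$ returns one of $r$ answers. The answer $Y_t$ has distribution $\Gamma(X_t,\cdot)$ for a known stochastic matrix $\Gamma$, and the answers are independent given the states. We assume that for some $\sigma\in(0,1]$,

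$$\|z\Gamma\|_1\ge\sigma\|z\|_1\quad\text{whenever the entries of }z\text{ sum to zero.}\tag{2.1}$$

For yes/no probes with error rates $e_0+e_1<1$, this holds with $\sigma=1-e_0-e_1$. The reports in [1] correspond to probing every node through a one-sided channel with $\sigma=\gamma$, the sampling rate.

**2.3 Our Formal Problem** Let $V_0\subseteq V$ be any set of demand nodes, and let $1\le m<|V_0|$.

*Distinct nodes $t_1,\dots,t_m,v$ are drawn uniformly from $V_0$, independently of the failures. Given these nodes and the answers $Y_{t_1},\dots,Y_{t_m}$, predict $X_v$.*

Predicting for each unprobed $v$ in turn gives a map of the network. Let $\mathrm{err}(m)$ be the least error probability of any rule, regardless of running time. It is non-increasing in $m$.

## 3 Proposed Methods

Throughout, $C$ and $c$ denote positive constants that depend only on $h,\Delta,q,r$ and may change from line to line.

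**3.1 A Separator Theorem for Network States** Our main result concerns a single seed.

**Theorem 3.1.** *Let $G$ have maximum degree at most $\Delta$ and no $K_h$ minor, and let its nodes fail independently with arbitrary probabilities. For every set $T$ of $m$ nodes and every $\varepsilon\in(0,1/2]$, there is a partition of $T$ into blocks of at most $L(\varepsilon)=\exp(\varepsilon^{-C})$ nodes such that*

$$\sum_{B}H(X_B)-H(X_T)\le\varepsilon m.\tag{3.1}$$

The left side is the relative entropy of the law of $X_T$ with respect to the product of its block marginals. The partition depends on the failure probabilities, but not on which nodes fail.

**3.2 Algorithm ProbeMap** The algorithm does not need to find the partition. Its existence implies that, for each seed, a typical answer can be predicted nearly optimally from a bounded number of earlier answers. We search for those answers directly.

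Let $\alpha=\sigma^2\varepsilon^3/80$, $L=L(\alpha)$ and $g=\lceil r/\alpha\rceil$. A *predictor* for $t$ consists of a set $J$ of at most $L$ other demand nodes and a table $Q(y_t\mid y_J)$ of conditional probabilities that are positive multiples of $1/g$. Its *loss* is $-\log Q(Y_t\mid Y_J)$.

---

**Algorithm 1** ProbeMap

**Input:** The model, probes $t_1,\dots,t_m$ with their answers, a target $v$, and $\varepsilon$

**Output:** An estimated distribution $\nu$ of $X_v$, and a predicted state

1. Pick $k$ uniformly from $\{\lceil(1-\varepsilon)m\rceil,\dots,m\}$. Discard the later probes and write $t_{k+1}=v$.
2. For each seed $s$, simulate $\lceil2^{CL}\log n\rceil$ independent failure events, with an answer at every demand node.
3. For each $s$ and each $i\le k+1$, let $Q_{s,i}$ be the predictor for $t_i$ with $J\subseteq\{t_1,\dots,t_{i-1}\}$ that has least average loss on the simulations for $s$. Break ties in a fixed order.
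4. Using the observed answers, compute the distribution $\pi(s)\propto p(s)\prod_{i\le k}Q_{s,i}(Y_{t_i}\mid Y_J)$.
5. Compute $\hat y=\sum_s\pi(s)\,Q_{s,k+1}(\cdot\mid Y_J)$.
6. Return a distribution $\nu$ minimizing $\|\nu\Gamma-\hat y\|_1$, and its most likely state.

---

**Theorem 3.2.** *In the model of Section 2, let $\varepsilon\in(0,1/2]$, and let $\nu^*$ be the posterior of $X_v$ given the first $k$ probes. Then $\mathbb E\|\nu-\nu^*\|_1\le\varepsilon$, and* ProbeMap *errs with probability at most*

$$\mathrm{err}\big(\lceil(1-\varepsilon)m\rceil\big)+\varepsilon.$$

*Further, for any fixed sequence of $m$ probed nodes, the distribution $Q=\sum_sp(s)\prod_iQ_{s,i}$ built as in lines 2–3 satisfies $\mathbb E[-\log Q(Y)]\le H(Y)+\varepsilon m$.*

*Proof.* Losses lie in $[0,\log g]$, and the logarithm of the number of predictors is $O(L\log n+r^{L+1}\log g)$. By Hoeffding's inequality, for each seed the largest difference between a predictor's simulated and true loss has expectation at most $\alpha$.

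For any distribution $P$ on $r$ answers, the numbers $(\lfloor(g-r)P(y)\rfloor+1)/g$ sum to at most 1 and are at least $(1-\alpha)P(y)$. So restricting the tables costs at most $2\alpha$. For every admissible $J$, the expected loss of $Q_{s,i}$ is therefore at most $H_s(Y_{t_i}\mid Y_J)+4\alpha$, where $H_s$ is entropy given seed $s$.

Fix distinct nodes $t_1,\dots,t_\ell$. Let $P_s$ be the law of their answers given $s$, and let $P=\sum_sp(s)P_s$. Apply Theorem 3.1 to seed $s$ with accuracy $\alpha$. By data processing, (3.1) also holds for the answers. Take $J$ to be the earlier members of the block of $t_i$. The chain rule then gives

$$\sum_iH_s(Y_{t_i}\mid Y_J)=\sum_BH_s(Y_B)\le H_s(Y)+\alpha\ell.$$

Thus $\mathbb E\,\mathrm{KL}(P_s\,\|\prod_iQ_{s,i})\le5\alpha\ell$. By convexity,

$$\mathbb E\,\mathrm{KL}(P\,\|\,Q)\le5\alpha\ell.\tag{3.2}$$

This proves the last claim.

Now take a uniformly random sequence of $\ell=m+1$ distinct demand nodes, and expand (3.2) by the chain rule. Its term $k+1$ equals $\mathbb E\,\mathrm{KL}(\nu^*\Gamma\,\|\,\hat y)$ for the run that picks $k$. All terms are nonnegative, and line 1 picks among at least $\varepsilon(m+1)/2$ of them. Their average is therefore at most $10\alpha/\varepsilon$.

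Pinsker's inequality gives $\mathbb E\|\nu^*\Gamma-\hat y\|_1\le\sigma\varepsilon/2$. By line 6 and (2.1),

$$\sigma\|\nu-\nu^*\|_1\le2\|\nu^*\Gamma-\hat y\|_1,$$

so $\mathbb E\|\nu-\nu^*\|_1\le\varepsilon$. Finally, using the mode of $\nu$ instead of the mode of $\nu^*$ adds at most $\|\nu-\nu^*\|_1$ to the error probability. ∎

**Lemma 3.1.** ProbeMap *uses $|\mathcal S|\,n^{O(L)}$ arithmetic operations, where $L\le\exp((\sigma\varepsilon)^{-C})$.*

*Proof.* Line 3 examines $n^{O(L)}$ sets $J$ for each seed. For each set it optimizes at most $r^L$ rows separately, with at most $g^r$ choices per row. The simulations fit in the same bound, and line 6 is a linear program of constant size. ∎

The discarded probes matter only near a bounded number of values of $m$.

**Corollary 3.1.** *Let $\tau\ge\varepsilon$. For each instance there are fewer than $1/\tau$ numbers $m_j$ such that* ProbeMap *has error at most $\mathrm{err}(m)+2\tau$ for every $m$ outside the intervals $[(1-\varepsilon)m_j,\ m_j/(1-\varepsilon)]$.*

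*Proof.* The bound holds unless $\mathrm{err}$ drops by more than $\tau$ on $[\lceil(1-\varepsilon)m\rceil,m]$. A maximal disjoint family of such intervals has fewer than $1/\tau$ members, and every such interval meets one of them. Let the $m_j$ be their right endpoints. ∎

## 4 Proof of the Separator Theorem

Call the nodes of $T$ *terminals*. Each terminal will explore part of its component. We design stopping rules so that each exploration meets few others, while most terminals either see their whole component or connect to many other terminals. The first property gives the blocks. The second lets a block determine its states from very little outside information.

**4.1 Setup** We may assume that terminals never fail. Otherwise, attach a never-failing leaf to each terminal, use the leaves as terminals, and let $f$ ignore them. This raises $\Delta$ by one.

Let $\omega$ be the random configuration of working and failed nodes. An *exploration* inspects nodes of $\omega$ one at a time. It chooses the next node, or stops, using what it has seen and a private random variable independent of $\omega$. Its *record* consists of that variable and everything it has seen. We use the same symbol for an exploration and its set of inspected nodes. A union of explorations is an exploration.

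Two explorations *meet* if they share a node, and are *joined* if they share a working node. The *capacity* of a family $(U_u)_{u\in T}$ of random sets is the monotone, subadditive set function

$$\kappa_U(R)=\sum_{u\in T}\Pr(U_u\cap R\ne\emptyset).$$

**Lemma 4.1.** *(a) Let $U,U'$ be explorations with independent private variables. Given the record of $U'$, the probability that $U$ meets $U'$ is $\Pr(U\cap R\neq\emptyset)$ evaluated at $R=U'$. In particular, they meet with the same probability in one configuration as in two independent ones.*

*(b) Divide $T$ into groups of size at most $\ell$, with independent private variables. Let each exploration $U_u$ use the variable of the group of $u$, and let $U'$ use that of group $B$. Suppose that $x\ge\ell$, and that $\kappa_U(U')$ and all $\kappa_U(U_u)$ are almost surely at most $x$. Let $d$ count the $u\notin B$ for which $U_u$ meets $U'$. Then, given the record of $U'$,*

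$$\mathbb E\,d\ge\kappa_U(U')-\ell,\qquad\mathbb E\,d^2\le3x^2.$$

*Proof.* Whether $U$ ever enters a fixed set $R$ depends only on its private variable and on $\omega$ outside $R$. Given the private variable of $U'$, whether $U'$ produces a particular record with node set $R$ depends only on $\omega$ inside $R$. This proves (a), and gives $\kappa_U(U')-\ell\le\mathbb E\,d\le x$.

Expand $d^2$ as a sum over pairs $(u,u')$. Pairs in a common group contribute at most $\ell x$. For the others, apply (a) to $U_{u'}$ and $U'\cup U_u$. Given the records of $U'$ and $U_u$, the expected number of such $u'$ for which $U_{u'}$ meets $U'$ is at most $\kappa_U(U'\cup U_u)\le2x$. These pairs contribute at most $2x^2$. ∎

Fix an order on $V$. The *search* from $t$ inspects $t$, and then repeatedly inspects the first uninspected node adjacent to a working node it has inspected. A prefix of the search is *complete* if no such node remains. A complete prefix determines $X_t$. Every nonempty prefix is connected, and so is its set of working nodes. Joined prefixes come from terminals in the same component.

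A *strand* $W_t$ is an exploration that runs the search from $t$ and may stop early, possibly before it starts. A *system* $W$ has one strand for each terminal, with independent private variables. For $D\ge1$, it is *$D$-sparse* if $\kappa_W(W_t)\le D$ almost surely for every $t$.

**4.2 Two Uses of the Excluded Minor** The first use says that prefixes cannot meet very often unless they are often joined. Its proof uses the sampling method of Clarkson and Shor [3].

**Lemma 4.2.** *Fix $\omega$ and a family of $k$ prefixes of searches. Suppose its joined pairs can be oriented with all out-degrees at most $M$, where $M\ge1$. Then at most $CMk$ pairs meet.*

*Proof.* Discard empty prefixes. First suppose that no pair is joined. The working parts are then disjoint and connected, and each failed node lies in at most $\Delta$ prefixes. For each failed node lying in at least two, choose one pair of them uniformly.

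The graph of chosen pairs is a minor of $G$. A simple $K_h$-minor-free graph on $k$ vertices has at most $Ck$ edges [12]. Every meeting pair is chosen with probability at least $\Delta^{-2}$, so at most $Ck$ pairs meet.

In general, sample each prefix with probability $1/(2M)$, and delete those with a sampled out-neighbor. No joined pair survives. A pair that meets but is not joined survives with probability at least

$$(2M)^{-2}\big(1-\tfrac1{2M}\big)^{2M}\ge\frac1{16M^2}.$$

At most $k/(2M)$ prefixes survive in expectation, so there are at most $CMk$ such pairs. There are at most $Mk$ joined pairs. ∎

The second use relies on the following result of Davies, Rzążewski, Spalding-Jamieson and Walczak.

**Theorem 4.1** ([4, Theorem 1.2]). *Suppose that the intersection graph of $k$ connected node sets in a $K_h$-minor-free graph has $e$ edges. Then its vertices can be partitioned into $A,S,B$, with no edge between $A$ and $B$, such that $|A|,|B|\le2k/3$ and $|S|\le C\sqrt e$.*

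Given a partition of $T$, a *cross pair* is an ordered pair of terminals in different blocks.

**Lemma 4.3.** *For every $D$-sparse system and $\delta\in(0,1)$, there is a partition of $T$ into blocks of size at most $(CD^2/\delta)^{10}$ such that the expected number of cross pairs whose strands meet is at most $\delta m$.*

*Proof.* For $t\ne u$, let $\mu(t,u)=\Pr(W_t\text{ meets }W_u)$. Write $\mu(A,B)$ for its sum over $A\times B$. By Lemma 4.1(a), we may compute $\mu$ using independent configurations, and $\sum_u\mu(t,u)\le D$.

Fix any $k$ terminals. A *trial* runs each of their strands in its own independent configuration. Call a pair $A,B$ of disjoint subsets *heavy* if $\mu(A,B)\ge10D^2k^{0.9}$. For a heavy pair, let

$$\phi=\sum_{b\in B}\Pr\Big(W_b\text{ meets }\bigcup_{a\in A}W_a\ \Big|\ (W_a)_{a\in A}\Big).$$

Given $W_b$, the strands of $A$ meet it independently, with probabilities whose sum $y$ is at most $D$. One of them does so with probability at least $1-e^{-y}\ge y/(2D)$. Hence

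$$\mathbb E\phi\ge\mu(A,B)/(2D)\ge5Dk^{0.9}.$$

Changing one $W_a$ changes $\phi$ by at most $D$. McDiarmid's inequality gives $\Pr(\phi\le\mathbb E\phi/2)\le e^{-12k^{0.8}}$. Given the strands of $A$, the probability that no strand of $B$ meets them is at most $e^{-\phi}$. So a trial has no meeting between $A$ and $B$ with probability at most

$$e^{-12k^{0.8}}+e^{-2.5k^{0.9}}\le e^{-2k^{0.8}}.$$

Run $j=\lceil k^{0.2}\rceil$ independent trials, and let $R_t$ be the union of the strands of $t$. It is connected. If it is empty, replace it by a new isolated node. The probability that some heavy pair has no edge between its sides in the intersection graph of the $R_t$ is at most $3^ke^{-2k}<1/2$. The expected number of edges is at most $j^2Dk/2$.

So some outcome has at most $2j^2Dk$ edges, and an edge across every heavy pair. Apply Theorem 4.1 to it. The resulting pair $A,B$ is not heavy, and $|S|\le C\sqrt D\,k^{0.7}$. Splitting the $k$ terminals into $A$, $B$ and singletons therefore cuts weight at most $CD^2k^{0.9}$.

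Repeat until all parts have at most $L$ terminals. Each split of $k$ terminals costs $CD^2k^{-0.1}$ per terminal, and the sizes decrease geometrically. The total is at most $CD^2L^{-0.1}m$, which gives the claim. ∎

**4.3 Settling the Terminals** Fix $\beta\in(0,1/6]$, and let $K=\lceil1/\beta\rceil$. A terminal is *settled* if its strand is complete or is joined to at least $K$ other strands. The *defect* of a system is the expected fraction of unsettled terminals.

We would like each strand to run until it is settled. But a strand cannot see the other strands, and Lemma 4.3 requires that it does not. The next lemma makes progress in rounds. Within a round, the old blocks allow us to analyze the strands that still need to run as explorations in their own right.

**Lemma 4.4.** *If a $D_0$-sparse system $W^0$ has defect $\rho\ge\beta$, then some $(D_0/\beta)^C$-sparse system has defect at most $(1-c)\rho$.*

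*Proof.* We will choose a small constant $c_1\le1$ and a large constant $C_1\ge4$. The constants in the numbered inequalities below do not depend on them.

Put $\delta=c_1\beta$. Apply Lemma 4.3 to $W^0$, obtaining blocks of size at most $L$. Write $B(t)$ for the block of $t$. Set

$$\lambda=L^2/\delta,\qquad D=(C_1\lambda LD_0/\beta)^2.$$

Give each terminal a new private threshold $\theta_t$, uniform in $[D,2D]$. Let $\mathcal U_t$ be the event that $t$ is unsettled in $W^0$. For a prefix $w$ of the search from $t$, let

$$a_t(w)=\Pr(\mathcal U_t\mid\omega\text{ agrees with }w).$$

*Step 1: Construction.* Take any two functions $\kappa_O,\kappa_*:2^V\to[0,m]$, and put $\kappa=\lambda\kappa_O+\kappa_*$. Define the following.

- The *old strand* $O_t$ follows $W_t^0$, but continues beyond a prefix $w$ only if $\kappa_*(w)<\theta_t/L$.
- The *new strand* $N_t$ continues beyond an incomplete prefix $w$ exactly when $a_t(w)\ge\rho/2$ and $\kappa(w)<\theta_t$.
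- A block is *spoiled* if $\kappa_*(O_u)\ge\theta_u/L$ for one of its members $u$.
- A terminal $t$ is *active* if its block is spoiled, or if $O_t$ is incomplete and joined to fewer than $K$ other old strands of its block.
- $N_t^*$ is $N_t$ if $t$ is active, and is empty otherwise.

Map $(\kappa_O,\kappa_*)$ to the capacities of the families $(O_t)$ and $(N_t^*)$. The input enters only through finitely many comparisons with thresholds, and ties have probability zero. The map is therefore continuous. By Brouwer's theorem it has a fixed point, which we use from now on. Thus $\kappa_O$ and $\kappa_*$ are the true capacities of these two families.

Let $W_t$ be the longer of $O_t$ and $N_t$. These strands form a system, since neither stopping rule uses activity. In an unspoiled block, $O_u=W_u^0$ for every member $u$. It follows that $\mathcal U_t$ implies that $t$ is active. Also, every inactive terminal is settled in $W$.

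*Step 2: Sparsity.* Every node $v$ has $\kappa_O(\{v\})\le D_0$. A new strand that reaches $v$ from elsewhere has continued after inspecting a neighbor $y$ of $v$, which forces $\kappa_*(\{y\})<2D$. Hence $\kappa_*(\{v\})\le1+2\Delta D$. The last step of a strand therefore adds at most $CD$ to its value of $\kappa$.

For a block $B$, let $\Phi_B$ run its old strands one after another, halting after the first that spoils the block. All but the last of these have $\kappa_*<2D/L$. So $\kappa_*(\Phi_B)\le CD$, and also $\lambda\kappa_O(\Phi_B)\le\lambda LD_0\le D$.

The record of $\Phi_B$ determines which members of $B$ are active. Consequently

$$\Lambda_t=\Phi_{B(t)}\cup N_t^*$$

is an exploration that uses only the private variables of $B(t)$. We have

$$\kappa(O_t),\ \kappa(N_t),\ \kappa(\Lambda_t)\le CD,\qquad\kappa_*\le\kappa_\Lambda\le L\kappa_O+\kappa_*\le\kappa.\tag{4.1}$$

Fix a set $R$, and split the event that $N_t$ meets $R$ according to the last prefix $w$ before it enters $R$. Each such prefix has $a_t(w)\ge\rho/2$, and $\theta_t$ is independent of $(\omega,\mathcal U_t)$. Hence

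$$\Pr(N_t^*\text{ meets }R)\ge\Pr(\mathcal U_t,\ N_t\text{ meets }R)\ge\tfrac\rho2\Pr(N_t\text{ meets }R).$$

So $\kappa_W\le2\kappa/\beta$, and $W$ is $CD/\beta$-sparse. This bound is polynomial in $D_0/\beta$, as required.

*Step 3: The number of active terminals.* Counting meetings between independent copies of the two families in two ways gives

$$\sum_u\mathbb E\,\kappa_*(O_u)=\sum_t\mathbb E\,\kappa_O(N_t^*)\le CDm/\lambda.$$

By Markov's inequality, at most $CLm/\lambda$ terminals spoil their blocks in expectation. So spoiled blocks contain at most $C\delta m$ terminals in expectation. An active terminal in an unspoiled block is either unsettled in $W^0$, or its strand in $W^0$ meets a strand of another block. For small $c_1$, therefore,

$$\mathbb E\,\#\{\text{active terminals}\}\le(\rho+C\delta)m\le2\rho m.\tag{4.2}$$

Call a terminal a *gain* if it is active and is settled in $W$. Write the expected number of gains as $z\rho m$. It remains to show that $z$ is bounded below by a constant.

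*Step 4: Active terminals have many meetings.* Let

$$d(t)=\#\{u\notin B(t):\Lambda_u\text{ meets }\Lambda_t\}+\lambda\,\#\{u\notin B(t):O_u\text{ meets }\Lambda_t\}.$$

Apply Lemma 4.1(b) with the blocks as groups. By (4.1), we may take $x=CD$ for the first count, and $x=CD/\lambda\ge LD_0$ for the second. Given the record of $\Lambda_t$,

$$\mathbb E\,d(t)\ge\kappa(N_t^*)-2\lambda L,\qquad\mathbb E\,d(t)^2\le CD^2.\tag{4.3}$$

A new strand stops because it is complete, because $a_t<\rho/2$, or because $\kappa\ge\theta_t\ge D$. The probability that $\mathcal U_t$ holds and $N_t$ stops with $a_t<\rho/2$ is at most $\rho/2$. If $\mathcal U_t$ holds and $N_t$ is complete, then $t$ is a gain. So at least $(1/2-z)\rho m$ terminals, in expectation, are active with $\kappa(N_t^*)\ge D$. Therefore

$$\Sigma:=\mathbb E\sum_{t\text{ active}}d(t)\ \ge\ (\tfrac12-z)\rho Dm-2\lambda Lm.\tag{4.4}$$

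*Step 5: Many meetings require many gains.* Give a cross pair $(t,u)$ weight 1 if $N_t^*$ meets $N_u^*$, and an additional weight $\lambda$ if $N_t^*$ meets $O_u$. Let $\Sigma'$ be the expected total weight.

Every meeting counted in $\Sigma$ comes from one of these two kinds, or from a cross pair of old strands. A meeting of $N_t^*$ with $O_u$ is charged at most $2L+\lambda\le3\lambda$. A cross pair of old strands is charged at most $L^2+\lambda L$, and at most $\delta m$ such pairs meet in expectation. Thus

$$\Sigma\le3\Sigma'+2\lambda Lm.\tag{4.5}$$

We bound $\Sigma'$ in three parts.

(i) Meetings that involve the new strand of a gain have total weight at most $2\sum_{t\text{ gain}}d(t)$. By Cauchy–Schwarz, (4.2) and (4.3), its expectation is at most

$$2\sqrt{z\rho m}\,\sqrt{2\rho m\cdot CD^2}\le C\sqrt z\,\rho Dm.$$

(ii) Let $d_0(u)$ count the other strands of $W^0$ that meet $W_u^0$. Call $O_u$ *crowded* if $d_0(u)>\sqrt D$. Let $e(u)$ count the $t\notin B(u)$ for which $\Lambda_t$ meets $O_u$. Lemma 4.1(b) gives $\mathbb E\,d_0(u)^2\le3D_0^2$ and $\mathbb E\,e(u)^2\le CD^2$. Meetings with crowded old strands therefore have expected weight at most

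$$\frac\lambda{\sqrt D}\sum_u\mathbb E[d_0(u)e(u)]\le C\lambda D_0\sqrt D\,m.$$

(iii) All remaining meetings occur within one family of at most $2m$ prefixes: the uncrowded old strands, and the new strands of terminals unsettled in $W$. Such a new strand is joined to at most $2K\le\sqrt D$ members of the family. Orient each joined pair of a new and an old strand towards the old one, and orient the other joined pairs arbitrarily. All out-degrees are at most $\sqrt D$. By Lemma 4.2, these meetings have weight at most $C\lambda\sqrt D\,m$.

Combining these bounds with (4.4) and (4.5), and dividing by $\rho Dm$, gives

$$\frac12-z\le C\sqrt z+\frac{C\lambda LD_0}{\beta\sqrt D}=C\sqrt z+\frac C{C_1}.\tag{4.6}$$

Choose $C_1$ so that the last term is at most $1/4$. Then $z\ge c_2$, for a constant $c_2>0$ independent of $c_1$.

The unsettled terminals of $W$ are the active terminals that are not gains. By (4.2), the defect is at most $\rho+Cc_1\beta-c_2\rho$. For small $c_1$, this is at most $(1-c_2/2)\rho$. ∎

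**4.4 From Strands to Entropy** We can now finish the argument.

*Proof of Theorem 3.1.* The system of empty strands is 1-sparse. After $O(\log(1/\beta))$ applications of Lemma 4.4, we obtain a $D$-sparse system $W$ with defect at most $\beta$ and $\log D\le\beta^{-C}$. Apply Lemma 4.3 with $\delta=\beta^2/(3D^2)$. The resulting blocks have size at most $\exp(\beta^{-C})$.

Run the strands of each block $B$ in a separate independent configuration $\omega^B$. Call these strands $\widetilde W_t$, and let $Z_B$ be their joint record. The $Z_B$ are independent.

Build a single configuration $\omega$ by processing the blocks in order. Each node receives the value it had when it was first inspected, and uninspected nodes receive fresh values. Every first inspection reveals a fresh coin with the correct probability. So $\omega$ has the required product law and is independent of the private variables. Let $W_t$ and $X_t$ be the strands and states in $\omega$, using the same private variables.

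Call $t$ *clean* if $\widetilde W_t$ meets no $\widetilde W_u$ from another block. A clean terminal has $W_t=\widetilde W_t$, with the same record. By Lemma 4.1(a), at most $\delta m$ terminals are unclean in expectation.

Call $t$ *good* if it is clean, it is settled in $\omega$, and every strand meeting $W_t$ belongs to a clean terminal. By Lemma 4.1(b) and Cauchy–Schwarz, the expected number of strands that meet the strand of another, unclean terminal is at most $\sqrt{\delta m}\sqrt{3D^2m}=\beta m$. So at most $3\beta m$ terminals are not good in expectation.

Two clean terminals whose strands meet lie in the same block. Form the graph of joined pairs on the clean terminals of $B$. Each good terminal either has a complete strand, or lies in a component of this graph with more than $K$ members. Given $Z_B$, the following information therefore determines $X_B$:

1. For each terminal, whether it is good. If it is not, we also give its state and whether it is clean.
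2. The common state of each component with more than $K$ members. There are at most $|B|/K$ such components.

Let $H_2$ be the binary entropy function. By concavity,

$$\sum_BH(X_B\mid Z_B)\le m\big(H_2(3\beta)+3\beta\log(2q)+\beta\log q\big).$$

For $\beta=c\varepsilon^2$, the right side is at most $\varepsilon m$. Since the $Z_B$ are independent,

$$H(X_T)\ge I\big(X_T;(Z_B)_B\big)\ge\sum_BI(X_B;Z_B)\ge\sum_BH(X_B)-\varepsilon m.\qquad∎$$

**4.5 Lower Bounds** Some restriction on the graph is necessary, and the blocks must grow as $\varepsilon$ decreases.

**Proposition 4.1.** *Let the state record connection to a supply node. There are arbitrarily large networks of maximum degree 3 in which the left side of (3.1) is at least $cm$ for every partition into blocks of size at most $m/2$. For planar networks of maximum degree 4, the block size in Theorem 3.1 must be at least $c\varepsilon^{-2}$.*

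*Proof.* Take a connected graph of maximum degree at most 4 on $m$ never-failing terminals. Subdivide each edge by a supply node that fails with probability $1/2$. A terminal is served exactly when one of its adjacent supply nodes works.

If a partition cuts $b$ edges of the original graph, those edges contain an induced matching of size at least $b/25$. Different matched pairs have independent states, and the two states within each pair have mutual information at least an absolute positive constant. By data processing, the left side of (3.1) is at least $cb$.

For cubic expanders, $b\ge cm$. For a large square grid and blocks of size at most $L$, the isoperimetric inequality gives $b\ge cm/\sqrt L$. ∎

## 5 Related Work

Our results connect network state inference, estimation on graphs, and separator theorems. We discuss these in turn.

The failure model comes from [2] and the inference problem from [1]. The guarantee in [1] concerns a particular two-part description length for a given set of reports. Ours concerns prediction error and expected code length, averaged over the failure model. Rodríguez et al. [16] extended the two-part formulation to connectivity queries and related its worst-case difficulty to multicut. For the related problem of missing infections, existing methods include Steiner tree sampling [17] and belief propagation on random networks [8]. We know of no earlier guarantee against the Bayes error for arbitrarily sparse connectivity probes in planar networks.

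In network reliability, exact computation of a two-terminal connection probability is #P-complete even for planar graphs of degree three [15]. Feng, Fu and Guo [6] recently gave a fully polynomial randomized approximation scheme for that probability on all graphs. Our problem instead conditions on an unbounded number of connections and disconnections together.

The closest result on estimation is that of El Alaoui and Montanari [5]. They consider independent node labels with observations on edges, and reveal a fixed positive fraction of the labels. The passage from an entropy bound to a prediction bound, by averaging over the number of observations, appears there and in [14]. We use that idea in Theorem 3.2, together with standard empirical loss minimization. The new ingredient is Theorem 3.1, whose bound does not involve the unobserved nodes.

Separator theorems for planar graphs go back to Lipton and Tarjan [11], and for string graphs to Fox and Pach [7] and Matoušek [13]. Theorem 4.1 was first stated by Lee [10]. His proof had a gap, and [4] gives a new proof. For planar networks, Matoušek's bound $O(\sqrt e\log e)$ already suffices in Lemma 4.3. These theorems separate one given graph. Applied to a single failure event, they give a partition that depends on the event, whereas (3.1) needs one partition for the whole distribution. Lemma 4.1(a) is a standard property of decision trees; see [9] for related uses in percolation.

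## 6 Conclusions

In bounded-degree networks excluding a fixed minor, independent failures create only local dependence among the connectivity states of any chosen nodes, up to a small error per node. This gives near-optimal polynomial-time inference under geographically correlated failures, at any density of random probes. For these networks, it answers the questions of [1] about connectivity queries and observation errors, with prediction error as the objective.

Several questions remain open. The best block size lies between $c\varepsilon^{-2}$ and $\exp(\varepsilon^{-C})$. We do not know whether the degree bound on nodes that can fail is needed, or whether the loss of an $\varepsilon$ fraction of the probes can always be avoided. Our running time is also not polynomial for one-sided reports whose rate $\gamma$ tends to zero. Finally, an efficient way to find the blocks could lead to a practical algorithm.

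## References

[1] B. Adhikari, P. Rangudu, B. A. Prakash, and A. Vullikanti. Near-optimal mapping of network states using probes. In *SDM*, 2018.

[2] P. K. Agarwal, A. Efrat, S. K. Ganjugunte, D. Hay, S. Sankararaman, and G. Zussman. The resilience of WDM networks to probabilistic geographical failures. *IEEE/ACM Trans. Netw.*, 21(5):1525–1538, 2013.

[3] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

[4] J. Davies, P. Rzążewski, J. Spalding-Jamieson, and B. Walczak. Revisiting separators in string graphs, region intersection graphs, and induced-minor-free graphs. arXiv:2610.23792, 2026.

[5] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313, 2019.

[6] W. Feng, Y. Fu, and H. Guo. Approximating two-terminal network reliability. arXiv:2608.02523, 2026.

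[7] J. Fox and J. Pach. A separator theorem for string graphs and its applications. *Combin. Probab. Comput.*, 19, 2010.

[8] D. Ghio, A. L. M. Aragon, I. Biazzo, and L. Zdeborová. Bayes-optimal inference for spreading processes on random networks. arXiv:2303.17704, 2023.

[9] N. Gladkov. Percolation inequalities and decision trees. arXiv preprint, 2024.

[10] J. R. Lee. Separators in region intersection graphs. In *ITCS*, 2017. arXiv:1608.01612.

[11] R. J. Lipton and R. E. Tarjan. A separator theorem for planar graphs. *SIAM J. Appl. Math.*, 36, 1979.

[12] W. Mader. Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Math. Ann.*, 174, 1967.

[13] J. Matoušek. Near-optimal separators in string graphs. *Combin. Probab. Comput.*, 23, 2014.

[14] A. Montanari. Estimating random variables from random sparse observations. arXiv:0709.0145, 2007.

[15] J. S. Provan. The complexity of reliability computations in planar and acyclic graphs. *SIAM J. Comput.*, 15, 1986.

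[16] A. Rodríguez, B. Adhikari, A. D. González, C. Nicholson, A. Vullikanti, and B. A. Prakash. Mapping network states using connectivity queries. arXiv:2012.03413, 2020.

[17] H. Xiao, C. Aslay, and A. Gionis. Robust cascade reconstruction by Steiner tree sampling. In *ICDM*, 2018. arXiv:1809.05812.
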